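\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{A Short Proof of the Stochastic Maximum Principle for Anticipated Backward Systems with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We give a short, self-contained proof of Cheng's maximum principle for infinitely anticipated backward stochastic differential equations with delayed controls. The control domain is convex, and the memory is given by a bounded kernel and a measure of finite total variation. We take the drift of the state as the unknown. One integration by parts formula then solves the state equation, solves the adjoint equation and gives the exact increment of the cost. No variational equation is used. The proof applies to Lipschitz generators and to running costs whose local Lipschitz constant grows at most linearly, and it needs differentiability only along the optimal trajectory. When the Hamiltonian and the initial cost are convex, the increment formula also gives sufficiency.

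\section{Introduction}

The Stochastic Maximum Principle (SMP) expresses optimality of a control through a Hamiltonian and an adjoint process. For controlled Backward Stochastic Differential Equations (BSDEs) it goes back to Peng \cite{Peng} and to Dokuchaev and Zhou \cite{DZ}. For systems with memory it relies on the duality between delay and anticipation, studied by Peng and Yang \cite{PY}. Chen and Wu \cite{CW} used this duality for delayed forward systems, and Chen and Huang \cite{CH} treated delayed backward systems.

Cheng \cite{Cheng} allowed the memory window to be unbounded. The state there solves the Infinitely Anticipated BSDE (IABSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
-dY(t)&=f\big(t,Y(t),Y_a(t),Z(t),Z_a(t),v(t),v_d(t)\big)\,dt-Z(t)\,dW(t),\quad t\in[0,T];\\
Y(t)&=\xi(t),\quad Z(t)=\eta(t),\quad t\geqslant T;\qquad v(t)=\varphi(t),\quad t\leqslant0,
\end{aligned}\right.
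\end{equation}
where $v$ is the control and, for $\Gamma=Y,Z$,
\[
\Gamma_a(t)=E^{\mathcal F_t}\Big[\int_0^{\infty}\phi(t,t+\theta)\Gamma(t+\theta)\,\alpha(d\theta)\Big],\qquad
v_d(t)=\int_0^{\infty}\phi(t-\theta,t)v(t-\theta)\,\alpha(d\theta).
\]
The kernel $\phi$ is bounded and the measure $\alpha$ has finite total variation. The main result, \cite[Theorem 3.6]{Cheng}, is the necessary SMP for a convex control domain, a continuously differentiable generator and differentiable costs, all with bounded derivatives.

The proof in \cite{Cheng}, the only one known to us, follows the variational method. It starts from the existence theorem and supremum-norm estimate of Cheng and Yang \cite{CY}. It then introduces a linearized IABSDE, uses a third IABSDE to prove that difference quotients of the state converge, and derives a variational inequality. The adjoint process comes from the theory of infinitely delayed equations of Wei and Wang \cite{WW}. Five duality relations convert the variational inequality into an integral condition, and the last step is referred to Cadenillas and Karatzas \cite{CK}.

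We prove the same theorem without these intermediate results. Our starting point is that the state, including its anticipated terms, is an affine function of its own drift. Call the linear part $K$. The simplifications are as follows.
\begin{itemize}
\item \textbf{One use of It\^o's formula}: Integration by parts identifies the transpose of $K$, and a special case shows that $K$ is small in a weighted norm. The state equation becomes a contraction, and the adjoint equation becomes a case of the Riesz representation theorem. This replaces both \cite{CY} and \cite{WW}.
\item \textbf{No derivative of the state}: The adjoint equation cancels the first-order effect on the cost of \emph{every} change of drift. We apply it to the actual change, so Lipschitz dependence of the state on the control is enough. The linearized equation and its convergence theory are not needed.
\item \textbf{One passage to the limit}: The remainder is handled by dominated convergence. This needs differentiability only along the optimal trajectory, for a Lipschitz generator and a running cost whose local Lipschitz constant grows at most linearly.
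\end{itemize}

Several of the ideas are borrowed. Exact increment formulas go back to Rozonoer \cite{Roz} in deterministic control. The closest work in method is that of Meng, Shi and Tang \cite{MST}, who use such a formula to obtain necessary and sufficient conditions without variational equations. They consider forward-backward systems without memory, assume continuous derivatives, and quote the well-posedness and stability estimates. A similar computation, written as an inequality, is the sufficiency proof in \cite{Cheng}. Exponentially weighted norms are standard for BSDEs \cite{EPQ,PY}, as is the view of the adjoint process as a Lagrange multiplier \cite{Bis,JS}. Transposes of delay operators are used in \cite{LSW,Cheng2}, and a multiplier rule with differentiability only at the optimum is due to Halkin \cite{Hal}. Our contribution is to reduce the whole proof for \eqref{state}, existence and stability included, to the single identity \eqref{ibp}.

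Section \ref{sec:pre} proves this identity and solves the state equation. Section \ref{sec:ocp} contains the main result, Theorem \ref{necessary}, and its converse under convexity. Section \ref{sec:app} treats a linear quadratic example.

\section{Preliminary}\label{sec:pre}

Fix $T>0$. Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\geqslant0}$, so that $\mathcal F_0$-measurable variables are constants. The processes $Y,Z,v$ take values in $\R^d,\R^{d\times m},\R^k$, and all finite-dimensional norms are Euclidean. ``A.e.'' refers to $dt\otimes P$, and processes that agree a.e.\ are identified. We take progressive versions of adapted processes and of conditional expectations. For any Euclidean target space, we write
\begin{itemize}
\item $\M$ for the Hilbert space of square integrable progressive processes on $[0,T]$, with inner product $\ip{X}{X'}=E\int_0^T\langle X(t),X'(t)\rangle\,dt$ and norm $\|X\|$;
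\item $\mathcal S^2$ for the continuous processes in $\M$ with $E\sup_{t\leqslant T}|X(t)|^2<\infty$.
\end{itemize}
For $\lambda\geqslant0$, the formula $\|X\|_\lambda^2=E\int_0^Te^{\lambda t}|X(t)|^2dt$ defines an equivalent norm on $\M$. The argument of $f$ is denoted by $x=(\zeta,v,v_d)$, where $\zeta=(y,y_a,z,z_a)$. The following assumptions are in force throughout.

\medskip
\textbf{(A2.1)} The signed measure $\alpha$ on $[0,\infty)$ has total variation at most $C_\alpha$. The kernel $\phi$ is real and $|\phi|\leqslant C_\phi$. It may be random, and $\phi(s,t)$ is jointly Borel in $s$ and progressive in $(t,\omega)$.

\textbf{(A2.2)} The generator $f(t,x)$ is progressive for each $x$ and Lipschitz in $x$ with a constant $L>0$, and $f(\cdot,0)\in\M$.

\textbf{(A2.3)} The path $\varphi\in L^2(-\infty,0)$ is deterministic. The processes $\xi,\eta$ are progressive, with $E|\xi(T)|^2<\infty$ and $\sup_{s\geqslant T}E\int_s^{s+T}(|\xi|^2+|\eta|^2)\,dt<\infty$.
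\medskip

Put $c=C_\phi C_\alpha$. For $X\in\M$, \emph{extended by zero outside $[0,T]$}, define
\[
AX(t)=E^{\mathcal F_t}\Big[\int_0^{\infty}\phi(t,t+\theta)X(t+\theta)\,\alpha(d\theta)\Big],\qquad
DX(t)=\int_0^{\infty}\phi(t-\theta,t)X(t-\theta)\,\alpha(d\theta).
\]

\begin{lemma}\label{shift}
For $X,X'\in\M$ and $\lambda\geqslant0$,
\[
\|AX\|_\lambda\leqslant c\|X\|_\lambda,\qquad \|DX\|\leqslant c\|X\|,\qquad \ip{AX}{X'}=\ip{X}{DX'}.
\]
\end{lemma}

\begin{proof}
For $\theta\geqslant0$ we have $\|X(\cdot+\theta)\|_\lambda\leqslant\|X\|_\lambda$ and $\|X(\cdot-\theta)\|\leqslant\|X\|$. The bounds follow by Jensen's and Minkowski's inequalities. By the tower property and Fubini's theorem, both inner products equal
\[
\int_0^\infty E\int_{\R}\phi(t,t+\theta)\langle X(t+\theta),X'(t)\rangle\,dt\,\alpha(d\theta).\qedhere
\]
\end{proof}

Let $g\in\M$ be $\R^d$-valued. The martingale representation of $\int_0^Tg\,dt$ gives a unique pair $(y,z)\in\mathcal S^2\times\M$ with
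\[
-dy=g\,dt-z\,dW,\qquad y(T)=0.
\]
Define the linear maps
\[
Kg=(y,Ay,z,Az)\in\M,\qquad K_0g=y(0)\in\R^d,
\]
and fix from now on $\lambda=1+4L^2(1+c^2)$.

\begin{lemma}\label{key}
Let $q_0\in\R^d$ and $h=(h_1,h_2,h_3,h_4)\in\M$, and put
\[
q(t)=q_0+\int_0^t(h_1+Dh_2)\,ds+\int_0^t(h_3+Dh_4)\,dW.
\]
Then, for every $g\in\M$,
\begin{equation}\label{ibp}
\ip{q}{g}=\langle q_0,K_0g\rangle+\ip{h}{Kg}.
\end{equation}
Moreover,
\begin{equation}\label{small}
|K_0g|^2+\|Kg\|_\lambda^2\leqslant\frac1{4L^2}\|g\|_\lambda^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\langle q,y\rangle$. The stochastic integrals have mean zero, because $q,y\in\mathcal S^2$ and their diffusion coefficients are in $\M$. Since $y(T)=0$,
\[
\ip{q}{g}=\langle q_0,y(0)\rangle+\ip{h_1+Dh_2}{y}+\ip{h_3+Dh_4}{z}.
\]
By Lemma \ref{shift} this is \eqref{ibp}. Now choose $q_0=y(0)$ and $h=e^{\lambda t}(\lambda y-g,0,z,0)$, so that $q=e^{\lambda t}y$. Then \eqref{ibp} gives
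\[
|y(0)|^2+\lambda\|y\|_\lambda^2+\|z\|_\lambda^2=2\ip{e^{\lambda t}y}{g}\leqslant(\lambda-1)\|y\|_\lambda^2+\frac{\|g\|_\lambda^2}{\lambda-1}.
\]
Lemma \ref{shift} gives $\|Kg\|_\lambda^2\leqslant(1+c^2)(\|y\|_\lambda^2+\|z\|_\lambda^2)$, and \eqref{small} follows.
\end{proof}

\begin{theorem}\label{wellposed}
For each $v\in\M$, equation \eqref{state} has a unique solution $(Y^v,Z^v)$ whose restriction to $[0,T]$ is in $\mathcal S^2\times\M$. Write $\Theta^v=(Y^v,Y^v_a,Z^v,Z^v_a,v,v_d)\in\M$. For $u,v\in\M$, put $w=v-u$ and $g=f(\cdot,\Theta^v)-f(\cdot,\Theta^u)$. Then
\begin{gather}
\Theta^v-\Theta^u=(Kg,w,Dw),\qquad Y^v(0)-Y^u(0)=K_0g,\label{diff}\\
\|\Theta^v-\Theta^u\|+|Y^v(0)-Y^u(0)|\leqslant C\|v-u\|,\label{lip}
\end{gather}
where $C$ depends only on $L$, $c$ and $T$.
\end{theorem}

\begin{proof}
By (A2.3) and the inequalities of Jensen and Minkowski, any pair in $\mathcal S^2\times\M$, continued by $(\xi,\eta)$, has its sextuple $\Theta$ in $\M$. In particular, any solution has its drift $f(\cdot,\Theta)$ in $\M$.

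When $f=0$ and $v=0$ on $(0,T]$, equation \eqref{state} is solved by the martingale representation of $\xi(T)$. Denote this solution by $(\bar Y,\bar Z)$ and its sextuple by $\bar\Theta$. By linearity, for $b\in\M$ the pair with $-dY=b\,dt-Z\,dW$ and terminal data $(\xi,\eta)$ satisfies
\[
\Theta=\bar\Theta+(Kb,v,Dv),\qquad Y(0)=\bar Y(0)+K_0b.
\]
Thus \eqref{state} is equivalent to the equation
\[
b=f\big(\cdot,\bar\Theta+(Kb,v,Dv)\big),\qquad b\in\M.
\]
By \eqref{small}, the right side is a contraction in $b$, with constant $\frac12$ for $\|\cdot\|_\lambda$. This proves existence, uniqueness and \eqref{diff}. Subtracting the equations for $v$ and $u$ gives
\[
\|g\|_\lambda\leqslant\tfrac12\|g\|_\lambda+Le^{\lambda T/2}(1+c)\|w\|.
\]
Hence $\|g\|_\lambda\leqslant2Le^{\lambda T/2}(1+c)\|w\|$, and \eqref{lip} follows from \eqref{diff} and \eqref{small}.
\end{proof}

\section{Optimal Control Problem}\label{sec:ocp}

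\subsection{Formulation of Problem}

Let $U\subset\R^k$ be convex. The set $\Uad$ of admissible controls consists of the $U$-valued processes in $\M$, continued by $\varphi$ for $t\leqslant0$. A control is optimal if it minimizes over $\Uad$ the functional
\[
J(v)=E\int_0^Tl(t,\Theta^v(t))\,dt+\gamma(Y^v(0)),
\]
where $l$ and $\gamma$ are real-valued. We fix $u\in\Uad$ and assume:

\medskip
\textbf{(A3.1)} The cost $l(t,x)$ is progressive for each $x$, $E\int_0^T|l(t,0)|\,dt<\infty$, and
\[
|l(t,x)-l(t,x')|\leqslant L(1+|x|+|x'|)\,|x-x'|.
\]

\textbf{(A3.2)} The maps $f(t,\cdot)$ and $l(t,\cdot)$ are differentiable at the point $\Theta^u(t)$ a.e., and $\gamma$ is differentiable at $Y^u(0)$.
\medskip

Then $J$ is finite. A superscript $u$ marks derivatives taken at the points in (A3.2). They are progressive, as limits of difference quotients. The operator norm of $f_x^u$ is at most $L$, and $|l_x^u|\leqslant L(1+2|\Theta^u|)$, so $l^u_x\in\M$.

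\begin{remark}\label{compare}
These assumptions hold in the setting of \cite[Theorem 3.6]{Cheng}. The bounds on $\phi,\alpha$ and the integrability of $f(\cdot,0)$ are the standing hypotheses (H2.1) and (H2.3) there. Our measurability condition on $\phi$ makes explicit the convention that $v_d$ is adapted. The data there satisfy $\varphi\in L^2$, $E\sup_{t\geqslant T}|\xi(t)|^2<\infty$ and $E\int_T^\infty e^{\beta t}|\eta|^2dt<\infty$ with $\beta\geqslant0$, which gives (A2.3). Finally, (H3.1) and (H3.2) there make $f,l,\gamma$ differentiable with bounded derivatives, hence Lipschitz, and require $l(\cdot,\Theta^u)\in\M$, hence $l(\cdot,0)\in\M$.
\end{remark}

\subsection{Necessary Conditions}

The Hamiltonian is
\[
H(t,x,p)=l(t,x)-\langle p,f(t,x)\rangle.
\]
For $p\in\M$, put $H_x^u=l_x^u-(f_x^u)^{\top}p\in\M$. Its blocks are $H_\zeta^u=(H_y^u,H_{y_a}^u,H_z^u,H_{z_a}^u)$, $H_v^u$ and $H_{v_d}^u$. As in \cite{Cheng}, they are taken to be zero outside $[0,T]$. The adjoint equation \cite[(3.6)--(3.7)]{Cheng} is then
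\begin{equation}\label{adjoint}
dp=-\big(H_y^u+DH_{y_a}^u\big)\,dt-\big(H_z^u+DH_{z_a}^u\big)\,dW,\qquad p(0)=-\gamma_y^u,
\end{equation}
with $p(t)=0$ for $t<0$. It says that $p+q=0$, where $q$ is the process of Lemma \ref{key} with $q_0=\gamma_y^u$ and $h=H_\zeta^u$. By \eqref{ibp}, it is therefore equivalent to
\begin{equation}\label{weak}
\ip{p}{g}+\langle\gamma_y^u,K_0g\rangle+\ip{H_\zeta^u}{Kg}=0\qquad\text{for all }g\in\M.
\end{equation}

\begin{remark}
The adjoint equation has exactly one solution in $\M$. Indeed, \eqref{weak} reads
\[
\ip{p}{(I-f_\zeta^uK)g}=-\langle\gamma_y^u,K_0g\rangle-\ip{l_\zeta^u}{Kg}.
\]
By \eqref{small}, the right side is a bounded linear functional of $g$, and $f_\zeta^uK$ has norm at most $\frac12$ for $\|\cdot\|_\lambda$. So $I-f_\zeta^uK$ has a bounded inverse on $\M$, and the Riesz representation theorem gives a unique $p$.
\end{remark}

Let $p$ be this solution, and put $G=H_v^u+AH_{v_d}^u\in\M$. For $v\in\Uad$, define the Taylor remainders
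\begin{align*}
R^v(t)&=H(t,\Theta^v(t),p(t))-H(t,\Theta^u(t),p(t))-\langle H_x^u(t),\Theta^v(t)-\Theta^u(t)\rangle,\\
r^v&=\gamma(Y^v(0))-\gamma(Y^u(0))-\langle\gamma_y^u,Y^v(0)-Y^u(0)\rangle.
\end{align*}

\begin{lemma}\label{increment}
Under (A3.1) and (A3.2), every $v\in\Uad$ satisfies
\begin{equation}\label{inc}
J(v)-J(u)=\ip{G}{v-u}+E\int_0^TR^v(t)\,dt+r^v.
\end{equation}
\end{lemma}

\begin{proof}
Let $g,w$ be as in Theorem \ref{wellposed}. From $l=H+\langle p,f\rangle$ and \eqref{diff},
\begin{align*}
J(v)-J(u)-E\int_0^TR^v\,dt-r^v
={}&\ip{p}{g}+\langle\gamma_y^u,K_0g\rangle+\ip{H_\zeta^u}{Kg}\\
&+\ip{H_v^u}{w}+\ip{H_{v_d}^u}{Dw}.
\end{align*}
On the right, the first line vanishes by \eqref{weak}, and the second equals $\ip{G}{w}$ by Lemma \ref{shift}.
\end{proof}

By Remark \ref{compare}, the next theorem contains \cite[Theorem 3.6]{Cheng}.

\begin{theorem}[Necessary conditions]\label{necessary}
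Let $U$ be convex, and assume (A2.1)--(A2.3), (A3.1) and (A3.2). If $u$ is optimal and $p$ solves \eqref{adjoint}, then, outside one $dt\otimes P$-null set,
\begin{equation}\label{smp}
\Big\langle H_v^u(t)+E^{\mathcal F_t}\Big[\int_0^\infty\phi(t,t+\theta)H_{v_d}^u(t+\theta)\,\alpha(d\theta)\Big],\ \nu-u(t)\Big\rangle\geqslant0\qquad\text{for all }\nu\in U.
\end{equation}
\end{theorem}

\begin{proof}
Fix $v\in\Uad$. For $n\geqslant1$, put $u_n=u+\frac1n(v-u)\in\Uad$ and $\Delta_n=\Theta^{u_n}-\Theta^u$. By \eqref{lip},
\[
\|\Delta_n\|+|Y^{u_n}(0)-Y^u(0)|\leqslant C'/n,\qquad C'=C\|v-u\|.
\]
So $nr^{u_n}\to0$, by differentiability of $\gamma$. Since $\sum n^{-2}<\infty$, the process $S=(\sum_n|\Delta_n|^2)^{1/2}$ is in $\M$, and in particular $\Delta_n\to0$ a.e.

Let $\rho_n=|R^{u_n}|/|\Delta_n|$, with $0/0=0$. Then $\rho_n\to0$ a.e., because $H(t,\cdot,p(t))$ is differentiable at $\Theta^u(t)$. By (A2.2) and (A3.1),
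\[
\rho_n\leqslant2L\big(1+|p|+2|\Theta^u|+S\big)\in\M.
\]
The Cauchy--Schwarz inequality and dominated convergence give
\[
nE\int_0^T|R^{u_n}|\,dt\leqslant n\|\Delta_n\|\,\|\rho_n\|\leqslant C'\|\rho_n\|\longrightarrow0.
\]
By \eqref{inc} and optimality,
\[
\ip{G}{v-u}=\lim_{n\to\infty}n\big(J(u_n)-J(u)\big)\geqslant0.
\]

Given $\nu\in U$, take $v=\nu$ on the progressive set $\{\langle G,\nu-u\rangle<0\}$ and $v=u$ elsewhere. This control is admissible, so the last inequality shows that the set is null. Letting $\nu$ range over a countable dense subset of $U$, and using continuity in $\nu$, we obtain \eqref{smp}.
\end{proof}

\subsection{Sufficient Conditions}

\begin{theorem}[Sufficient conditions]\label{sufficient}
Assume (A2.1)--(A2.3), (A3.1) and (A3.2), and let $p$ solve \eqref{adjoint}. Suppose that $\gamma$ is convex and that $H(t,\cdot,p(t))$ is convex a.e. If \eqref{smp} holds, then $u$ is optimal.
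\end{theorem}

\begin{proof}
For $v\in\Uad$, convexity gives $R^v\geqslant0$ and $r^v\geqslant0$, while \eqref{smp} gives $\ip{G}{v-u}\geqslant0$. Apply \eqref{inc}.
\end{proof}

\begin{remark}
This is \cite[Theorem 3.8]{Cheng} with one correction. Hypothesis (H3.3) there says ``concave'', although the proof uses the inequalities for convex functions. Concavity is not sufficient. Take $f=0$, $\gamma=0$, $l=-\sqrt{1+v^2}$ and $U=[-1,1]$. Then $u=0$ satisfies \eqref{smp}, but $J(0)=-T>-\sqrt2\,T=J(1)$.
\end{remark}

\section{Application}\label{sec:app}

The linear quadratic problem of \cite[Section 4.3]{Cheng} has a cost with unbounded gradient. It falls outside (H3.2) of that paper, but satisfies (A3.1). Let $d=m=k=1$, $U=\R$ and $\phi=1$, and let $\alpha$ be the unit mass at $\delta>0$. Take
\[
f=b_1y+b_2y_a+b_3z+b_4z_a+b_5v+b_6v_d,\qquad l=\tfrac12\big(Nv^2+\tilde Nv_d^2\big),\qquad\gamma(y)=y.
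\]
The coefficients are bounded Borel functions on $[0,T]$, with $\inf N>0$ and $\tilde N\geqslant0$, and are extended by zero outside $[0,T]$. The adjoint equation is
\[
dp=\big(b_1p+D(b_2p)\big)\,dt+\big(b_3p+D(b_4p)\big)\,dW,\qquad p(0)=-1,
\]
and does not depend on the control. We recover the formula given in \cite{Cheng}.

\begin{proposition}
This problem has exactly one optimal control, namely
\[
u(t)=\frac{b_5(t)p(t)+b_6(t+\delta)E^{\mathcal F_t}[p(t+\delta)]}{N(t)+\tilde N(t+\delta)},
\]
where the terms at time $t+\delta$ are zero if $t+\delta>T$.
\end{proposition}

\begin{proof}
Here $H$ and $\gamma$ are convex and $U=\R$. By Theorems \ref{necessary} and \ref{sufficient}, a control $u$ is optimal if and only if $G=0$. Since $u_d(t+\delta)=u(t)$,
\[
G(t)=\big(N(t)+\tilde N(t+\delta)\big)u(t)-b_5(t)p(t)-b_6(t+\delta)E^{\mathcal F_t}[p(t+\delta)].
\]
The stated process is the only solution of $G=0$, and it belongs to $\M$.
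\end{proof}

\section{Conclusion}

With the drift as the unknown, the identity \eqref{ibp} gives both the stability estimate \eqref{lip} and the increment formula \eqref{inc}. The maximum principle follows from these two by dominated convergence. Apart from the fixed term $\bar\Theta$, the memory enters only through Lemma \ref{shift}, whose constant depends on the total variation of $\alpha$ and not on its support. An unbounded window therefore requires no more work than a bounded one.

\begin{thebibliography}{99}

\bibitem{Bis} J.-M. Bismut, An introductory approach to duality in optimal stochastic control, \emph{SIAM Review} 20 (1978), 62--78.

\bibitem{CK} A. Cadenillas and I. Karatzas, The stochastic maximum principle for linear, convex optimal control with random coefficients, \emph{SIAM J. Control Optim.} 33 (1995), 590--624.

\bibitem{CH} L. Chen and J. Huang, Stochastic maximum principle for controlled backward delayed system via advanced stochastic differential equation, \emph{J. Optim. Theory Appl.} 167 (2015), 1112--1135.

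\bibitem{CW} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, \emph{Automatica} 46 (2010), 1074--1080.

\bibitem{Cheng} G. Cheng, Stochastic maximum principle for optimal control of anticipated backward stochastic systems with delays, arXiv:2512.17529 (2025).

\bibitem{Cheng2} G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650 (2026).

\bibitem{CY} G. Cheng and S. Yang, Infinite anticipation backward stochastic differential equations, arXiv:2511.15548 (2025).

\bibitem{DZ} N. Dokuchaev and X. Y. Zhou, Stochastic controls with terminal contingent conditions, \emph{J. Math. Anal. Appl.} 238 (1999), 143--165.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

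\bibitem{Hal} H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, \emph{SIAM J. Control} 12 (1974), 229--236.

\bibitem{JS} A. Jourani and F. J. Silva, Metric regularity under G\^ateaux differentiability with applications to optimization and stochastic optimal control problems, arXiv:1810.11617 (2018).

\bibitem{LSW} G. Liu, J. Song and M. Wang, Anticipated backward stochastic evolution equations and maximum principle for path-dependent systems in infinite dimensions, arXiv:2504.18798 (2025).

\bibitem{MST} Q. Meng, Q. Shi and M. Tang, A revisit to optimal control of forward-backward stochastic differential system with observation noise, arXiv:1708.03008 (2017).

\bibitem{Peng} S. Peng, Backward stochastic differential equations and applications to optimal control, \emph{Appl. Math. Optim.} 27 (1993), 125--144.

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.

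\bibitem{Roz} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the theory of optimum systems, I, \emph{Automation and Remote Control} 20 (1959), 1288--1302.

\bibitem{WW} F. Wei and K. Wang, The existence and uniqueness of the solution for stochastic functional differential equations with infinite delay, \emph{J. Math. Anal. Appl.} 331 (2007), 516--531.

\end{thebibliography}

\end{document}
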